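\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\spant}{span}
\newcommand{\Na}{{N_{\rm a}}}
\newcommand{\No}{{N_{\rm o}}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\uh}{\hat{u}}

\begin{document}

\title{A Convexity Proof of the Pitchfork Bifurcation in Nonlinear
Opinion Dynamics with Rank-One Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
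\maketitle

\begin{abstract}
We give a short proof of the pitchfork theorem of Thota and Bizyaeva for nonlinear opinion dynamics on an undirected graph with rank-one projection constraints. The hypotheses are theirs: an odd $C^3$ saturation with unit slope and negative third derivative at zero, a simple eigenvalue of the effective graph, and two nonzero coefficients. The theorem concerns a scalar reduced function, and we use the implicit function theorem once, to define it. The critical eigenvector does not depend on the attention parameter, which gives an exact identity for this function. Taylor's formula then produces the normal form through an explicit substitution, and convexity counts the local equilibria. No singularity theory, center manifold or abstract bifurcation theorem is needed. A two-agent example shows that the first bifurcation can be either supercritical or subcritical.
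\end{abstract}

\section{Introduction}

A group that must choose between alternatives often stays undecided until its members interact strongly enough, and then commits. Pitchfork bifurcations describe this transition in models inspired by honeybee swarms \cite{gray} and in the Nonlinear Opinion Dynamics (NOD) framework \cite{nod,multitopic}. The unfolding of the pitchfork tells us how much the input of each agent counts in the outcome.

Thota and Bizyaeva \cite{tb} added agent-specific projection constraints to NOD. For rank-one constraints they showed that the linearized dynamics are governed by an effective weighted graph. Their main result \cite[Theorem III.3]{tb} states that a simple eigenvalue of this graph generates a pitchfork under two nondegeneracy conditions, determines its direction, and identifies the entries of the eigenvector as the input gains. Their proof follows the unconstrained case \cite[Theorem IV.1]{cascades}. It expands a Lyapunov--Schmidt reduction and then appeals to the recognition theorem for the pitchfork, to unfolding theory \cite{gs}, and to the center manifold. Reduction and unfolding analysis are also the tools of a recent study of NOD on graphons \cite{graphon}.

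Two classical routes avoid singularity theory. The Crandall--Rabinowitz argument \cite{cr} rescales the state, applies the implicit function theorem, and excludes other solutions by a separate estimate. The direction of the branches takes a further computation, and the claims about the reduced function still require the reduction. Alternatively, one can reduce first, compute the derivatives of the reduced function, divide it by the state, and solve for the parameter with a second implicit function; see \cite{berglund} for the scalar step. This gives the branches, but not yet the normal form. Constructive proofs of basic bifurcation theorems without the implicit function theorem are announced in \cite{nagata}, of which we have seen only the abstract.

Our contribution is a proof of the whole theorem that uses only the construction of the reduced function and elementary calculus. First, one exact identity, \eqref{eq:identity}, replaces the general formulas for the derivatives of a reduction. Second, the identity makes the linear term exact, so the Taylor remainder can be absorbed into the state variable. This replaces the recognition theorem. Third, convexity counts the branches, which replaces the second implicit function and the uniqueness estimate. The individual tools are old. The reduction is the standard one \cite[Ch.~I]{gs}, the square-root substitution is the one in the proof of the Morse lemma \cite{milnor}, and counting zeros from the sign of a third derivative is a familiar way to treat cubic degeneracies (cf.\ \cite{chowhale}). What we add is the observation that, together with \eqref{eq:identity}, they suffice.

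Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} recalls the model, proves the theorem, and gives direct derivations of the two centrality formulas of \cite{tb}. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}
\label{sec:prelim}

We write $\one$ for the vector of ones, $\e_1$ for the first coordinate vector, $\|\cdot\|$ for the Euclidean norm, and $M^\dagger$ for the Moore--Penrose inverse of $M$. The subscripts $x$, $u$ and $b_i$ denote partial derivatives.

A $C^3$ function $f(x,u)$ has a \emph{symmetric pitchfork singularity} at $(0,u^*)$ if it is odd in $x$ and, at that point,
\[
f=f_x=f_{xx}=f_u=0,\qquad f_{xu}f_{xxx}\neq0 .
\]
The bifurcation is \emph{supercritical} if the nonzero solutions of $f=0$ occur for $u>u^*$, and \emph{subcritical} if they occur for $u<u^*$. An \emph{$n$-parameter unfolding} of $f$ is a $C^3$ family $F(x,u,\bb)$, with $\bb$ near $\zero\in\mathbb{R}^n$, such that $F(x,u,\zero)=f(x,u)$.

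We use the implicit function theorem in the following form.

\begin{lemma}
\label{lem:ift}
Let $\Psi(\y,\theta)\in\mathbb{R}^n$ be $C^k$, $1\le k\le\infty$, near a zero $(\y_0,\theta_0)\in\mathbb{R}^n\times\mathbb{R}^m$ at which $D_{\y}\Psi$ is invertible. There is an open ball $\mathcal U$ centered at $\y_0$ such that, for each $\theta$ near $\theta_0$, the equation $\Psi(\y,\theta)=\zero$ has exactly one solution in $\mathcal U$. This solution is a $C^k$ function of $\theta$.
\end{lemma}

\section{Projection-Constrained NOD}
\label{sec:main}

The model of \cite{tb} has $\Na$ agents and $\No$ options. The agents communicate over a connected undirected graph with adjacency matrix $A=(a_{ik})$, where $a_{ik}\in\{0,1\}$ and $a_{ii}=0$. Agent $i$ has a unit constraint vector $\p_i=(p_{ij})\in\mathbb{R}^{\No}$. Its opinion $\mathbf Z_i=(z_{ij})$ lies in $\spant\{\p_i\}$ and obeys
\begin{subequations}
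\label{eq:model}
\begin{align}
\dot{\mathbf Z}_i&=\p_i\p_i^\top\mathbf F_i(\mathbf Z),\\
F_{ij}&=-dz_{ij}+S\Big(u\alpha z_{ij}+u\gamma\sum_k a_{ik}z_{kj}\Big)+b_{ij}.
\end{align}
\end{subequations}
Here $d,\alpha,\gamma>0$, and $b_{ij}$ is an input. The saturation $S$ is odd and $C^3$, with $S'(0)=1$. We let the attention $u$ be any real number, so that negative critical values are covered too.

Write $\mathbf Z_i=y_i\p_i$, and let $\bb$ be the vector of effective biases $b_i=\sum_j p_{ij}b_{ij}$, called $\bb_e$ in \cite{tb}. The effective adjacency matrix $A'$ is the symmetric matrix with entries $(\p_i^\top\p_k)a_{ik}$. Define
\[
r_{ij}(\y)=\alpha y_ip_{ij}+\gamma\sum_k a_{ik}y_kp_{kj},\qquad R(s)=S(s)-s .
\]
Since $S$ is odd and $S'(0)=1$,
\begin{equation}
\label{eq:flat}
R(0)=R'(0)=R''(0)=0,\qquad R'''(0)=S'''(0).
\end{equation}

\begin{proposition}[Reduced Dynamics, cf.\ \cite{tb}]
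System \eqref{eq:model} is equivalent to $\dot\y=\Phi(\y,u,\bb)$, where
\begin{equation}
\label{eq:Phi}
\Phi_i=[J(u)\y]_i+b_i+\sum_j p_{ij}R\big(u\,r_{ij}(\y)\big)
\end{equation}
and $J(u)=(u\alpha-d)I+u\gamma A'$.
\end{proposition}
\begin{proof}
The velocity $\dot{\mathbf Z}_i$ is a multiple of $\p_i$, with coefficient $\p_i^\top\mathbf F_i=-dy_i+\sum_jp_{ij}S(u\,r_{ij}(\y))+b_i$. Substitute $S(s)=s+R(s)$ and use $\sum_jp_{ij}r_{ij}(\y)=\alpha y_i+\gamma[A'\y]_i$.
\end{proof}

\subsection{Bifurcation analysis by convexity}

Let $\lambda$ be a simple eigenvalue of $A'$ with unit eigenvector $\vv$, and suppose that $\kappa=\alpha+\lambda\gamma\neq0$. Put $u^*=d/\kappa$ and $\uh=u-u^*$. For \emph{every} $u$,
\begin{equation}
\label{eq:eig}
J(u)\vv=\kappa\uh\,\vv,\qquad \vv^\top J(u)=\kappa\uh\,\vv^\top .
\end{equation}

The theorem is a statement about the Lyapunov--Schmidt reduction $h$ of $\Phi$, which we now construct. Consider
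\begin{equation}
\label{eq:LS}
(I-\vv\vv^\top)\Phi(\y,u,\bb)+(\vv^\top\y-x)\vv=\zero .
\end{equation}
The two terms are orthogonal, so \eqref{eq:LS} says that both vanish. The Jacobian with respect to $\y$ at $\y=\zero$ is
\[
K(u)=(I-\vv\vv^\top)J(u)+\vv\vv^\top,\qquad K(u)\vv=\vv .
\]
The matrix $K(u^*)=u^*\gamma(A'-\lambda I)+\vv\vv^\top$ is invertible because $\lambda$ is simple. Lemma~\ref{lem:ift} gives a unique solution $\Y(x,u,\bb)$ of \eqref{eq:LS} in a ball $\mathcal U$ centered at $\zero$. It is $C^3$ on a set $\Omega=\{|x|,|\uh|,\|\bb\|\le\varepsilon\}$, on which we may assume $K(u)$ invertible. Define
\[
h(x,u,\bb)=\vv^\top\Phi\big(\Y(x,u,\bb),u,\bb\big).
\]
Then $\Phi(\Y,u,\bb)=h\vv$. Hence $x\mapsto\Y$ is a bijection from the zeros of $h(\cdot,u,\bb)$ to the equilibria in the neighborhood $\mathcal N=\{\y\in\mathcal U:|\vv^\top\y|\le\varepsilon\}$ of the origin.

The following is \cite[Theorem III.3]{tb}, with the normal form and the number of equilibria made explicit.

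\begin{theorem}[Pitchfork Bifurcation]
\label{thm:main}
Let $S\in C^3$ be odd, with $S'(0)=1$ and $S'''(0)<0$. Let $\lambda$ be a simple eigenvalue of $A'$ with unit eigenvector $\vv$. Assume that $\kappa=\alpha+\lambda\gamma\neq0$ and
\[
c=\frac1\kappa\sum_{i,j}v_ip_{ij}\,r_{ij}(\vv)^3\neq0,
\]
and put $\beta=c\,d\,(u^*)^2S'''(0)$. For small enough $\varepsilon$ the following hold.
\begin{enumerate}
\item[(i)] The function $h(x,u,\zero)$ has a symmetric pitchfork singularity at $(0,u^*)$, with $h_{xu}=\kappa$ and $h_{xxx}=\beta$. There is a continuous function $\rho(x,u)>0$, with $\rho(0,u^*)=1$, such that $X=x\sqrt\rho$ is odd and strictly increasing in $x$, and
\begin{equation}
\label{eq:normal}
h(x,u,\zero)=\rho^{-1/2}\Big(\kappa\uh X+\frac\beta6X^3\Big).
\end{equation}
\item[(ii)] Let $\bb=\zero$ and let $|\uh|$ be sufficiently small. If $\kappa c\uh\le0$, the origin is the only equilibrium in $\mathcal N$. If $\kappa c\uh>0$, there are exactly two others, $\pm\Y(x(u),u,\zero)$, where $x(u)>0$ is continuous and
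\[
x(u)^2=-\frac{6\kappa}{\beta}\,\uh\,(1+o(1))\quad\text{as }u\to u^*.
\]
They lie on the $C^3$ curve $x\mapsto\Y(x,u,\zero)$, which is tangent to $\spant\{\vv\}$ at the origin. The bifurcation is supercritical if $\kappa c>0$ and subcritical if $\kappa c<0$.
\item[(iii)] The family $h(x,u,\bb)$ is an $\Na$-parameter unfolding of this pitchfork, with $h_{b_i}(0,u^*,\zero)=v_i$. Whenever $|\uh|,\|\bb\|\le\varepsilon$, there are at most three equilibria in $\mathcal N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The identity.} Multiply \eqref{eq:Phi} by $v_i$ and sum over $i$. By \eqref{eq:eig} and $\vv^\top\Y=x$,
\begin{equation}
\label{eq:identity}
h=\kappa\uh x+\vv^\top\bb+\sum_{i,j}v_ip_{ij}R\big(u\,r_{ij}(\Y)\big).
\end{equation}
Since $\Phi$ is odd in $(\y,\bb)$, uniqueness in \eqref{eq:LS} makes $\Y$, and therefore $h$, odd in $(x,\bb)$. In particular $\Y(0,u,\zero)=\zero$. Differentiating \eqref{eq:LS} in $x$ at $(0,u,\zero)$ gives $K(u)\Y_x=\vv$, so
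\begin{equation}
\label{eq:tangent}
\Y_x(0,u,\zero)=\vv .
\end{equation}
At $(0,u,\zero)$ every argument of $R$ in \eqref{eq:identity} is zero. By \eqref{eq:flat} and the chain rule, the sum in \eqref{eq:identity} vanishes there together with its derivatives of order one and two. Thus, at $(0,u,\zero)$,
\[
h=h_u=h_{xx}=0,\quad h_x=\kappa\uh,\quad h_{xu}=\kappa,\quad h_{b_i}=v_i .
\]
For the same reason only the $R'''$ term survives in the third derivative. By \eqref{eq:tangent} and $u^*\kappa=d$,
\[
h_{xxx}(0,u^*,\zero)=S'''(0)\sum_{i,j}v_ip_{ij}\big(u^*r_{ij}(\vv)\big)^3=\beta\neq0 .
\]
This proves the first assertions of (i) and (iii).

\emph{The normal form.} Shrink $\varepsilon$ so that $h_{xxx}/\beta>0$ on $\Omega$. By Rolle's theorem $h(\cdot,u,\bb)$ has at most three zeros, which completes (iii). From now on $\bb=\zero$. Taylor's formula gives
\begin{gather}
h=x\Big(\kappa\uh+\frac\beta6x^2\rho\Big),\label{eq:taylor}\\
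\rho(x,u)=\frac3\beta\int_0^1(1-s)^2\,h_{xxx}(sx,u,\zero)\,ds .\label{eq:rho}
\end{gather}
The function $\rho$ is continuous, positive and even in $x$, and $\rho(0,u^*)=1$. With $X=x\sqrt\rho$, equation \eqref{eq:taylor} is \eqref{eq:normal}. Since $h_{xx}/\beta$ increases strictly from $0$, the function $h/\beta$ is strictly convex on $[0,\varepsilon]$. Its chord slope from the origin,
\[
\frac{h}{\beta x}=\frac{\kappa\uh}{\beta}+\frac{X^2}{6},
\]
is therefore strictly increasing on $(0,\varepsilon]$. As $X$ is odd and has the sign of $x$, it is strictly increasing on $[-\varepsilon,\varepsilon]$. This completes (i).

\emph{The branches.} By \eqref{eq:normal}, the nonzero roots of $h$ are the nonzero solutions of
\[
X^2=-6\kappa\uh/\beta .
\]
The right side has the sign of $\kappa c\uh$, because $S'''(0)<0$. If it is not positive, there is no such root. If it is positive and less than $\varepsilon^2\min\rho$, there are exactly two, $\pm x(u)$, by the monotonicity of $X$. The map $(x,u)\mapsto(X,u)$ is a continuous injection of a compact set, so its inverse is continuous. Hence $x(u)$ is continuous and tends to $0$ as $u\to u^*$. Then $\rho\to1$, which gives the amplitude. The tangency is \eqref{eq:tangent}.
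\end{proof}

\begin{remark}
If $S\in C^\infty$, then $\rho$ is $C^\infty$ by \eqref{eq:rho}, and $X_x(0,u^*)=1$. After multiplying $X$ and $h$ by positive constants, \eqref{eq:normal} is then a strong equivalence with $\pm X^3\pm\uh X$ in the sense of \cite{gs}. So the conclusion of the recognition theorem has been proved along the way. That theorem is formulated for $C^\infty$ germs, whereas the proof above needs only the three derivatives assumed in \cite{tb}.
\end{remark}

\subsection{Effective centrality}

By Theorem~\ref{thm:main}(iii), the bias of agent $i$ acts with gain $v_i$. For completeness we derive the two formulas of \cite[Theorems III.4 and III.5]{tb} for the leading eigenvector. The arguments are standard linear algebra, and the second is the usual first-order perturbation calculation \cite{fox}.

\begin{proposition}[Star Graphs]
Let the graph be a star with center $1$ and $\Na\ge3$. Put $g_1=0$, and suppose that $g_j=\p_1^\top\p_j\neq0$ for all $j\ge2$. The largest eigenvalue of $A'$ is simple, with eigenvector $\|\g\|\e_1+\g$. Its first entry is strictly the largest in absolute value.
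\end{proposition}
\begin{proof}
The matrix $A'=\e_1\g^\top+\g\e_1^\top$ vanishes on $\{\e_1,\g\}^\perp$ and has eigenvectors $\pm\|\g\|\e_1+\g$ with eigenvalues $\pm\|\g\|$. Also $\|\g\|>|g_j|$, since $\g$ has at least two nonzero entries.
\end{proof}

\begin{proposition}[Regular Graphs]
Let the graph be connected and $D$-regular, with $\Na\ge2$ and Laplacian $L=DI-A$. Suppose that $\p_i=\p$ for $i\ge2$, and put $\delta=\p_1^\top\p-1$. As $\delta\to0$, the leading eigenvector of $A'$ with $\one^\top\w=\Na$ is
\begin{equation}
\label{eq:centrality}
\w=\one+\delta L^\dagger(DI+A)\e_1+O(\delta^2).
\end{equation}
\end{proposition}
\begin{proof}
We have $A'=A+\delta E$ with $E=\e_1\e_1^\top A+A\e_1\e_1^\top$. Consider the equations $(A'-\mu I)\w=\zero$ and $\one^\top\w=\Na$ near $(\w,\mu,\delta)=(\one,D,0)$. Their linearization in $(\w,\mu)$ is $(\w',\mu')\mapsto(-L\w'-\mu'\one,\one^\top\w')$, which is invertible since $\ker L=\spant\{\one\}$. Lemma~\ref{lem:ift} gives a solution that is smooth in $\delta$. The largest eigenvalue $D$ of $A$ is simple, so by continuity of the spectrum $\mu$ is the largest eigenvalue of $A'$ for small $\delta$. Differentiating at $\delta=0$ gives $L\w'=E\one-\mu'\one$ and $\one^\top\w'=0$. Hence $\w'=L^\dagger E\one$, and $E\one=(DI+A)\e_1$.
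\end{proof}

In \cite{tb} the correction is written as $-\delta B\mathbf q$, where $B=\one\one^\top/(2\Na)+(L^2)^\dagger$ and $\mathbf q=(A^2-D^2I)\e_1$. This agrees with \eqref{eq:centrality}, because $\mathbf q=-L(DI+A)\e_1$.

\section{Example}
\label{sec:example}

If all agents share a constraint vector $\p$, then $r_{ij}(\vv)=\kappa v_ip_j$ and $\kappa c=\kappa^3\sum_iv_i^4\sum_jp_j^4$. Every pitchfork with $u^*>0$ is then supercritical, as for unconstrained NOD on undirected graphs \cite{cascades}. With heterogeneous constraints, both cases of Theorem~\ref{thm:main}(ii) occur at the largest eigenvalue.

Take $S=\tanh$ and two adjacent agents with
\[
\p_1=\tfrac13(1,1,1,1,1,2)^\top,\quad \p_2=\tfrac13(1,1,1,1,1,-2)^\top .
\]
The largest eigenvalue of $A'$ is $\lambda=1/9$, with $\vv=\one/\sqrt2$, and $\kappa=\alpha+\gamma/9>0$. The two components of $\Phi(x\vv,u,\zero)$ are equal, so $\Y(x,u,\zero)=x\vv$. With $t=ux/(3\sqrt2)$,
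\[
h=-dx+\tfrac{\sqrt2}{3}\Big[5S\big((\alpha+\gamma)t\big)+2S\big(2(\alpha-\gamma)t\big)\Big].
\]
Either the third derivative of this expression or the definition of $c$ gives
\[
162\,\kappa c=5(\alpha+\gamma)^3+16(\alpha-\gamma)^3 .
\]
For $\alpha=1$ the right side equals $56$ when $\gamma=5$, and $-285$ when $\gamma=6$. The bifurcation is supercritical in the first case and subcritical in the second.

\section{Conclusion}
\label{sec:conclusion}

We proved the pitchfork theorem of \cite{tb} under its original hypotheses, using one implicit function, one exact identity, and the convexity of a scalar function. The proof rests on two features of the model: the saturation is odd, and the critical eigenvector is the same for all values of the attention. Like the original statement, ours is local and concerns equilibria. It makes no claim about their stability or about universality of the unfolding. At a multiple eigenvalue the reduced function is vector-valued and the convexity argument no longer applies. That case, which constraints of higher rank may produce, is not treated here.

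\end{document}
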